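# A Short Proof of the Learnability Bound for Generalized Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghtalab showed that the $t$-consistent Generalized Scoring Rules (GSRs) on $m$ alternatives have Natarajan dimension at most $mdt^2\log(dt)+2dt\log(mt)$, where $d$ is the dimension of the consistent GSRs on $mt$ alternatives. We give a short combinatorial proof of the stronger bound $5d\log(2t)$. We first observe that a $t$-consistent rule becomes consistent once it reports the class of a profile together with the winner. One induction then completes the proof. We also determine the dimension of both classes up to polynomial factors.

## 1 Introduction

Suppose that a designer has settled on a voting rule but can communicate it only by naming the winners of sample elections. *How many samples does it take to approximate the rule?* The answer depends on the class from which the rule comes. Haghtalab (n.d.) studied this question for *Generalized Scoring Rules* (GSRs), graded by their degree of consistency.

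Let $\mathcal F_{m,t}$ be the class of $t$-consistent GSRs on $m$ alternatives, and let $d=\text{N-Dim}(\mathcal F_{mt,1})$, where N-Dim is the Natarajan dimension. The main theorem of that paper (Theorem 8 there) is

$$\text{N-Dim}(\mathcal F_{m,t})\le mdt^2\log(dt)+2dt\log(mt).\tag{1}$$

Its conclusions on sample complexity and efficient learning are consequences of (1).

The original proof represents a rule by convex cones and separating half-spaces. It cuts the rule into $t$ partial hypotheses and compares growth functions through three auxiliary classes, at the cost of a $t$-th power. It then extends the half-spaces to a larger space, quotes a generalized Sauer lemma, and solves an inequality whose unknown appears both inside and outside a logarithm.

We do not cut the rule at all. The whole rule can be read off from a *single* consistent rule on $mt$ alternatives, and this follows from the definition of $t$-consistency with no geometry. We then count labellings by a short induction, proved in full, whose bound gives the theorem upon taking logarithms.

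**The Model:** Profiles are drawn independently from an unknown distribution and labelled by an unknown rule in $\mathcal F_{m,t}$. With probability at least $1-\delta$, the learner must return a rule that errs with probability at most $\epsilon$ on a fresh profile.

Our contribution has two parts:

- We prove that $\text{N-Dim}(\mathcal F_{m,t})\le 5d\log(2t)$, and recover (1) and its consequences. The entire proof of the bound is Lemma 1, Lemma 2 and Theorem 3.
- We show that $\text{N-Dim}(\mathcal F_{m,t})$ equals $m!$ up to a factor polynomial in $m$ and $t$. Haghtalab left the case $t=1$ as a question for future work.

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 turns $t$-consistent rules into consistent ones. Section 5 proves the learning bounds.

## 2 Related Work

The closest work is that of Haghtalab (n.d.), which contains the only proof of (1) that we know. The idea of treating the $mt$ cones of a rule as $mt$ alternatives comes from Lemma 4 of that paper. We carry it out by restricting votes, and we apply it to the whole rule at once. That paper also bounds the order of GSRs. Those bounds play no part in (1), and we do not revisit them.

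Our counting tools are classical. Lemma 2 is a weak form of the multiclass Sauer lemma of Natarajan (1989) and Haussler and Long (1995). Its proof is the standard recurrence, with the usual exponential estimate for binomial sums built into the induction hypothesis. Ben-David et al. (1995) compared such a count with $2^s$ to relate different multiclass dimensions, and Daniely et al. (2015) did so for relabelled classes.

Procaccia et al. (2009) studied the PAC-learnability of scoring rules and voting trees. Xia (2025) bounded the Natarajan dimension of rules defined by a given number of hyperplanes. Upper bounds similar to our Theorem 4 are known for all-pairs linear classifiers (Daniely, Sabato, and Shalev-Shwartz, 2012) and for unions of convex sets (Alon and Smorodinsky, 2026). Our proof of that theorem uses the linear dependence argument of Radon (1921).

## 3 Preliminaries

Throughout, $m\ge2$, $t\ge1$, and logarithms are to base 2.

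### Basics of Voting

Let $C=[m]$ be the set of alternatives and $L(C)$ the set of linear orders on $C$, which we call *votes*. All our rules are anonymous, so a *profile* is a nonempty finite multiset of votes. Equivalently, it is a nonzero vector of $m!$ nonnegative integers, and the union of two profiles is their sum $P+Q$. A *voting rule* maps each profile to a winner in $C$.

A map $c$ on profiles is *consistent* if $c(P)=c(Q)$ implies $c(P+Q)=c(P)$. A rule $r$ is *$t$-consistent* if the profiles can be partitioned into $t$ classes, some possibly empty, with the following property: whenever $P$ and $Q$ have the same class and the same winner, $P+Q$ also has that class and that winner.

### Generalized Scoring Rules

**Definition 1** (Xia and Conitzer, 2008)**.** *A* GSR *is a rule of the form $P\mapsto g\big(\sum_{V\in P}f(V)\big)$, where $f:L(C)\to\mathbb R^k$ for some $k$, and $g:\mathbb R^k\to C$ depends only on the relative order of the coordinates of its argument.*

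**Theorem 1** (Xia and Conitzer, 2009)**.** *A voting rule is a GSR if and only if it is anonymous and $t$-consistent for some $t$.*

Like Haghtalab, we therefore identify $\mathcal F_{m,t}$ with the class of all anonymous $t$-consistent rules on $m$ alternatives. This is our only use of Theorem 1, and the remark after Theorem 4 shows how to avoid it.

## 4 Properties of GSRs

For each $r\in\mathcal F_{m,t}$, fix a partition that witnesses $t$-consistency. Let $i_r(P)\in[t]$ be the class of $P$, and define

$$c_r(P)=\big(r(P),\,i_r(P)\big)\in C\times[t].$$

Regard $C\times[t]$ as a set of $mt$ alternatives that contains $C$, by identifying $a$ with $(a,1)$. For a profile $Q$ over $C\times[t]$, let $Q|_C$ be the profile obtained by deleting the alternatives outside $C$ from every vote.

**Lemma 1.** *The map $c_r$ is consistent, and the rule $Q\mapsto c_r(Q|_C)$ belongs to $\mathcal F_{mt,1}$.*

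*Proof.* The first claim restates the definition of $t$-consistency. The second follows because $(Q+Q')|_C=Q|_C+Q'|_C$. □

## 5 Learning GSRs

In this section, we recall the Natarajan dimension, prove the counting lemma, and derive the main theorem and its consequences.

### Background on Learning Theory

**Definition 2** (Natarajan Dimension)**.** *A class $\mathcal H$ of functions* shatters *a set $S$ if there are two-element sets $Y_x$, for $x\in S$, such that every function in $\prod_{x\in S}Y_x$ is the restriction to $S$ of a member of $\mathcal H$. The largest size of a shattered set is $\text{N-Dim}(\mathcal H)$.*

The following standard theorem is needed only to translate dimension bounds into sample sizes.

**Theorem 2** (Ben-David et al., 1995; see Daniely et al., 2015, Section 3)**.** *Let $\mathcal H$ be a class of $[m]$-valued functions on a countable domain, with finite Natarajan dimension $D\ge2$, and let the target belong to $\mathcal H$. For $\epsilon$ and $\delta$ below an absolute constant, every learner needs $\Omega(D/\epsilon)$ samples, and every empirical risk minimizer (ERM) succeeds with*

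$$O\left(\frac{D\log m\log\frac1\epsilon+\log\frac1\delta}{\epsilon}\right)$$

*samples.*

**Lemma 2.** *Let $\mathcal H$ be a class of functions on a set $S$ of size $s$, taking at most $k\ge1$ different values at each point. If $\mathcal H$ shatters no set of more than $d$ points, then*

$$|\mathcal H|\le k^{2d}(3/2)^s.$$

*Proof.* We use induction on $s$. If $s=0$ or $d=0$, then $|\mathcal H|\le1$, since two distinct functions shatter a point at which they differ.

Otherwise, fix $x\in S$, and let $\mathcal H'$ be the set of restrictions of members of $\mathcal H$ to $S\setminus\{x\}$. For each of the at most $k^2/2$ pairs $\{a,b\}$ of distinct values at $x$, let $\mathcal H_{ab}\subseteq\mathcal H'$ consist of the functions that extend to members of $\mathcal H$ both by $a$ and by $b$. If $\mathcal H_{ab}$ shatters $T$, then $\mathcal H$ shatters $T\cup\{x\}$, so $|T|\le d-1$.

A function in $\mathcal H'$ with $j$ extensions lies in $\binom j2\ge j-1$ of the classes $\mathcal H_{ab}$. Hence, by induction,

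$$|\mathcal H|\le|\mathcal H'|+\sum_{\{a,b\}}|\mathcal H_{ab}|\le\Big(k^{2d}+\frac{k^2}{2}\,k^{2d-2}\Big)(3/2)^{s-1}=k^{2d}(3/2)^s.\qquad\square$$

### Learnability of GSRs

**Theorem 3.** *Let $d=\text{N-Dim}(\mathcal F_{mt,1})$. Then*

$$\text{N-Dim}(\mathcal F_{m,t})\le5d\log(2t).$$

*Proof.* Every profile over $C$ equals $Q|_C$ for some $Q$: rank the new alternatives last. So, by Lemma 1, the class $\{c_r:r\in\mathcal F_{m,t}\}$ shatters no set of more than $d$ profiles.

Suppose that $\mathcal F_{m,t}$ shatters a set $S$ of $s$ profiles, with pairs of winners $Y_P$. Choose one rule $r$ for each of the $2^s$ labellings in $\prod_{P\in S}Y_P$. The corresponding maps $c_r$ are distinct on $S$, because their first coordinates are. At each $P\in S$ their values lie in $Y_P\times[t]$, a set of size $2t$. Lemma 2 gives

$$2^s\le(2t)^{2d}(3/2)^s.$$

Thus $s\log(4/3)\le2d\log(2t)$. Since $\log(4/3)>2/5$, the theorem follows. □

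**Corollary 1** (Haghtalab, Theorem 8)**.** *Inequality (1) holds.*

*Proof.* For $t=1$, the left side is $d\le2d\log m$. Let $t\ge2$. The constant rules show that $d\ge1$, so

$$d\log(2t)\le2d\log t\le mdt^2\log(dt)\qquad\text{and}\qquad4d\log(2t)\le2dt\log(mt).$$

Add these inequalities and apply Theorem 3. □

This completes the proof of (1). We next estimate the dimensions themselves.

**Theorem 4.** *For all $m$ and $t$,*

$$m!\le\text{N-Dim}(\mathcal F_{m,t})\le5\binom{mt}2\,m!\,\log(2t).$$

*For $t=1$, the upper bound improves to $\binom m2\,m!$.*

*Proof.* For $B\subseteq L(C)$, consider the rule that elects 1 if at least half of the votes lie in $B$, and elects 2 otherwise. It is consistent, and it is a GSR with $f(V)=(1,0)$ for $V\in B$ and $f(V)=(0,1)$ otherwise. These rules shatter the $m!$ one-vote profiles, which proves the lower bound.

Suppose that the maps $c_r$ shatter more than $\binom{mt}2m!$ profiles. Then some $m!+1$ of these profiles have the same pair of labels $\{a,b\}$. They are linearly dependent over $\mathbb Q$, so there are disjoint subsets $S_a,S_b$ of them and positive integers $\lambda_P$ with

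$$\sum_{P\in S_a}\lambda_PP=\sum_{P\in S_b}\lambda_PP.$$

Both subsets are nonempty, since the dependence is nontrivial and profiles are nonzero and nonnegative. By shattering, some $c_r$ equals $a$ on $S_a$ and $b$ on $S_b$. By consistency, it maps the left side to $a$ and the right side to $b$, a contradiction.

Hence the maps $c_r$ shatter at most $\binom{mt}2m!$ profiles. For $t=1$, this is the improved bound. For general $t$, apply the second paragraph of the proof of Theorem 3 with this number in place of $d$. □

*Remark.* For $t\ge2$ we have $m\le mt-2$, so $\binom{mt}2m!\le(mt)!\le d$, and the last inequality is witnessed by explicit GSRs. This proves the first paragraph of the proof of Theorem 3 without Theorem 1. For $t=1$, Theorem 3 is trivial.

**Corollary 2** (strengthening Haghtalab, Theorem 9 and Corollary 1)**.** *Let $d=\text{N-Dim}(\mathcal F_{mt,1})$. Every ERM learns $\mathcal F_{m,t}$ from*

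$$O\left(\frac{d\log(2t)\log m\log\frac1\epsilon+\log\frac1\delta}{\epsilon}\right)$$

*samples. If $\mathcal F_{mt,1}$ can be learned from $\mathrm{poly}(m,t,1/\epsilon,1/\delta)$ samples, then so can $\mathcal F_{m,t}$.*

*Proof.* Both classes have finite dimension at least 2, by Theorem 4. The first claim follows from Theorems 2 and 3. Under the hypothesis of the second claim, the lower bound in Theorem 2 makes $d$ polynomial in $m$ and $t$, and the first claim applies. □

The original sample bound has the larger factor $mdt^2\log(dt)$ in place of $d\log(2t)$. As in the original derivation, the second claim measures efficiency by the number of samples. Theorem 4 shows that its hypothesis in fact fails, since $\mathcal F_{mt,1}$ shatters $(mt)!$ one-vote profiles. The implication therefore also holds, vacuously, for running time polynomial in $m$ and $t$. The substance of the result lies in the quantitative bounds.

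## 6 Conclusions

We proved Haghtalab's bound on the Natarajan dimension of GSRs in the stronger form $5d\log(2t)$. The proof records the class of each profile next to its winner and counts the resulting labellings.

We also showed that the dimension of the anonymous and consistent rules lies between $m!$ and $\binom m2m!$. One direction for future work is to close this gap. Another is to find natural families of GSRs whose maps $c_r$ have polynomial dimension. The proof of Theorem 3 shows that any such family can be learned from polynomially many samples.

## References

Alon, N., and Smorodinsky, S. 2026. Extended VC-dimension, and Radon and Tverberg type theorems for unions of convex sets. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*. arXiv:2506.17777.

Ben-David, S.; Cesa-Bianchi, N.; Haussler, D.; and Long, P. M. 1995. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *Journal of Computer and System Sciences* 50(1):74–86.

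Daniely, A.; Sabato, S.; Ben-David, S.; and Shalev-Shwartz, S. 2015. Multiclass learnability and the ERM principle. *Journal of Machine Learning Research* 16:2377–2404. arXiv:1308.2893.

Daniely, A.; Sabato, S.; and Shalev-Shwartz, S. 2012. Multiclass learning approaches: A theoretical comparison with implications. arXiv:1205.6432.

Haghtalab, N. n.d. Learning generalized scoring rules. Manuscript, Computer Science Department, Carnegie Mellon University.

Haussler, D., and Long, P. M. 1995. A generalization of Sauer's lemma. *Journal of Combinatorial Theory, Series A* 71(2):219–240.

Natarajan, B. K. 1989. On learning sets and functions. *Machine Learning* 4(1):67–97.

Procaccia, A. D.; Zohar, A.; Peleg, Y.; and Rosenschein, J. S. 2009. The learnability of voting rules. *Artificial Intelligence* 173:1133–1149.

Radon, J. 1921. Mengen konvexer Körper, die einen gemeinsamen Punkt enthalten. *Mathematische Annalen* 83:113–115.

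Xia, L. 2025. A linear theory of multi-winner voting. arXiv:2503.03082.

Xia, L., and Conitzer, V. 2008. Generalized scoring rules and the frequency of coalitional manipulability. In *Proceedings of the 9th ACM Conference on Electronic Commerce*, 109–118.

Xia, L., and Conitzer, V. 2009. Finite local consistency characterizes generalized scoring rules. In *IJCAI*, 336–341.
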